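# A short proof of the remainder estimate for the density of a strictly stable law at large $x$

Claude

*Autonomous unpublished manuscript*

**Abstract.** The density of a non-degenerate strictly stable law has a classical expansion in negative powers of $|x|$. Saenko (2023) stated a two-term estimate, as $x\to\pm\infty$, for the remainder after $N$ terms. We prove this estimate by differentiating one parameter-dependent integral, treating all $0<\alpha\le2$ together. The proof gives the estimate for every $N\ge1$ when $|x|\ge10$, and for every $x\ne0$ when $N$ is at least an explicit number depending on the parameters and the sign of $x$. An example with $\alpha=1$ shows that the estimate can fail if neither $x$ nor $N$ is restricted.

## 1. Introduction

Stable densities are rarely elementary, and numerical packages compute their tails from a series in negative powers of $|x|$ (see, for example, [11]). Such a computation needs a bound on the truncation error.

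The series itself is old. Wintner [1] treated symmetric laws, Pollard [2] one-sided laws, and Bergström [3] general asymmetry. Textbook accounts are in [4, Ch. XVII] and [5, §§2.4, 2.5]. The usual proof rotates the ray of integration in the Fourier inversion formula and then expands an exponential. For symmetric laws, Wuttke [6] gives an explicit error bound. When $\alpha>1$, it contains an extra factor that grows exponentially with the number of terms. Ament and O'Neil [7] state a bound without this factor, but that bound fails for $\alpha$ near $2$ (see Section 4).

Saenko [8] considered the laws with characteristic function
$$
\hat g(t,\alpha,\theta)=\exp\left\{-|t|^\alpha e^{-i\frac\pi2\alpha\theta\operatorname{sign}t}\right\},\qquad 0<\alpha\le2,\quad |\theta|\le\min(1,2/\alpha-1).\tag{1}
$$
The main result of that article, [8, Theorem 1], is a two-term remainder estimate, inequality (8) below, for $\theta\ne\pm1$ and $x\to\pm\infty$. Its derivation uses two lemmas on contours, with six and five cases. It also replaces an exponential by a linear approximation under an improper integral without estimating the error. Although the theorem is announced for $x\to\pm\infty$, the inequality is displayed for $x>0$, and it is later applied with $x$ fixed and $N\to\infty$.

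We give a short proof that covers both uses, for all parameters in (1) except the point masses $(\alpha,\theta)=(1,\pm1)$. The estimate holds for all $N\ge1$ if $|x|\ge10$, and for all $x\ne0$ if $N\ge N_0$, with $N_0$ explicit. Without any restriction on $x$ and $N$ it is false (Remark 1).

The idea is to write the density and the partial sum as two values of the same integral, and to bound the derivative of that integral along a path joining them. Apart from Fourier inversion and calculus, the proof uses only Euler's real integral for $\Gamma$ and the log-convexity of $\Gamma$.

## 2. The power series for the density and its remainder

From now on $(\alpha,\theta)$ satisfies the conditions in (1) and differs from $(1,\pm1)$. Put
$$
\psi=\tfrac\pi2\alpha(1+\theta),\qquad k=\max(0,\,1+\theta-1/\alpha).
$$
Since $|\alpha\theta|\le\min(\alpha,2-\alpha)$, we have
$$
|\alpha\theta|<1,\qquad 0\le\psi\le\pi,\qquad 0\le k<1,\qquad \alpha k\le1.\tag{2}
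$$
The density is given by the inversion formula (Appendix A)
$$
g(x,\alpha,\theta)=\frac1\pi\Re\int_0^\infty\exp\left\{itx-t^\alpha e^{i\frac\pi2\alpha\theta}\right\}dt,\tag{3}
$$
and it satisfies $g(-x,\alpha,\theta)=g(x,\alpha,-\theta)$. For $x>0$ write
$$
T_n=\frac{\Gamma(\alpha n+1)}{\pi\,n!}\,x^{-\alpha n-1},\qquad
g_N^\infty=\sum_{n=0}^{N-1}(-1)^{n+1}T_n\sin n\psi,\qquad
R_N^\infty=g-g_N^\infty .
$$
The arguments $(x,\alpha,\theta)$ are omitted when they are clear.

**Lemma 1.** *For every $x>0$ and every integer $m\ge1$,*
$$
|R_m^\infty|\le mT_m\int_0^{\pi/2}\frac{(\cos b)^{m-1}}{(\cos kb)^{\alpha m+1}}\,db.\tag{4}
$$

**Proof.** For $r>0$ let $u=re^{-i\delta}$ and $w=(r/x)^\alpha e^{i(\psi-\alpha\delta)}$, and consider
$$
J(\delta,s)=\int_0^\infty F\,\frac{dr}{r},\qquad
F=u\,e^{-u-sw}\sum_{n=0}^{m-1}\frac{(s-1)^nw^n}{n!}.
$$
Euler's integral gives $\Im J(0,0)=-\pi x\,g_m^\infty$. Formula (3) with $r=xt$ gives $\Im J(\frac\pi2,1)=-\pi x\,g$. Hence
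$$
\pi x\,|R_m^\infty|\le\left|J(\tfrac\pi2,1)-J(0,0)\right|.\tag{5}
$$
Both $u$ and $w$ satisfy $\partial_\delta=-ir\,\partial_r$, and the sum telescopes when $F$ is differentiated in $s$. Therefore
$$
\partial_\delta F=-ir\,\partial_rF,\qquad
\partial_sF=-\frac{(s-1)^{m-1}}{(m-1)!}\,u\,w^m e^{-u-sw}.\tag{6}
$$

Let $s$ go from $0$ to $1$ along the semicircle
$$
s=\tfrac12\left(1-e^{2ib}\right)=e^{i(b-\pi/2)}\sin b,\qquad 0\le b\le\tfrac\pi2,
$$
on which $|s-1|=\cos b$ and $|ds/db|=1$. Let the pair $(\delta,b)$ follow the broken line $L$ with vertices $(0,0)$, $(\frac\pi2k,\frac\pi2)$, $(\frac\pi2,\frac\pi2)$. Then
$$
\Re(u+sw)=r\cos\delta+(r/x)^\alpha\sin b\,\cos\gamma,\qquad \gamma=\psi-\tfrac\pi2+b-\alpha\delta.\tag{7}
$$
At the three vertices the affine function $\gamma$ equals $\psi-\frac\pi2$, $\min(\psi,\frac\pi2)$ and $\frac\pi2\alpha\theta$. By (2), $|\gamma|\le\frac\pi2$ on $L$, so both summands in (7) are non-negative. The first vanishes only at the last vertex, where the second is positive.

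By compactness, $\Re(u+sw)\ge c\min(r,r^\alpha)$ on $L$ for some $c>0$. Thus $F/r$ and its derivative along either segment of $L$ are bounded by $C(1+r)^Ce^{-c\min(r,r^\alpha)}$, and we may differentiate $J$ under the integral sign.

By (6), the change of $\delta$ contributes nothing, since
$$
\int_0^\infty\partial_\delta F\,\frac{dr}r=-i\,[F]_{r=0}^{r=\infty}=0 .
$$
So $J$ is constant on the second segment, where $s=1$. On the first segment $\delta=kb$, and (6) and (7) give
$$
\left|\frac{dJ}{db}\right|
\le\frac{(\cos b)^{m-1}}{(m-1)!}\int_0^\infty\left(\frac rx\right)^{\alpha m}e^{-r\cos kb}\,dr
=\pi x\,mT_m\,\frac{(\cos b)^{m-1}}{(\cos kb)^{\alpha m+1}}.
$$
Integrate over $b$ and use (5). $\square$

The next theorem is [8, Theorem 1] with an explicit range of validity. It also includes the values $\theta=\pm1$, $\alpha<1$, which are excluded there.

**Theorem 1.** *Let $(\alpha,\theta)\ne(1,\pm1)$ be as in (1), let $x\ne0$, and let $N\ge1$ be an integer. Put*
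$$
\theta^*=\theta\operatorname{sign}x,\qquad k^*=\max(0,\,1+\theta^*-1/\alpha),\qquad N_0=\frac{1+2k^*}{1-k^*}.
$$
*Suppose that $|x|\ge10$ or that $N\ge N_0$. Then*
$$
g(x,\alpha,\theta)=\frac1\pi\sum_{n=0}^{N-1}\frac{(-1)^{n+1}}{n!}\Gamma(\alpha n+1)\sin\left(\tfrac\pi2\alpha n(1+\theta^*)\right)|x|^{-\alpha n-1}+R_N^\infty(|x|,\alpha,\theta^*),
$$
*where*
$$
|R_N^\infty(|x|,\alpha,\theta^*)|\le\frac{|x|^{-\alpha N-1}}{\pi N!}\Big(\Gamma(\alpha N+1)+|x|^{-\alpha}\,\Gamma(\alpha(N+1)+1)\Big).\tag{8}
$$

**Proof.** Since $g(-x,\alpha,\theta)=g(x,\alpha,-\theta)$, we may take $x>0$, so that $k^*=k$. The right side of (8) is $T_N+(N+1)T_{N+1}$, and $|R_N^\infty|\le T_N+|R_{N+1}^\infty|$. Hence (8) follows from
$$
|R_{N+1}^\infty|\le(N+1)T_{N+1}.\tag{9}
$$

*The case $N\ge N_0$.* By convexity, $\tan kv\le k\tan v$ on $[0,\frac\pi2)$. Integrating over $[0,b]$ gives $\cos kb\ge(\cos b)^{k^2}$. For $m=N+1$ the integrand in (4) is therefore at most $(\cos b)^p$, where by (2)
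$$
p=N-k^2(\alpha N+\alpha+1)\ge N(1-k)-2k\ge1 .
$$
The integral is at most $\int_0^{\pi/2}\cos b\,db=1$, which proves (9).

*The case $N<N_0$, $x\ge10$.* We use downward induction on $N$, starting from the previous case. Log-convexity of $\Gamma$ gives
$$
\frac{\Gamma(y+\alpha)}{\Gamma(y)}\le\left(\frac{\Gamma(y+2)}{\Gamma(y)}\right)^{\alpha/2}\le(y+1)^\alpha,\qquad y>0.\tag{10}
$$
Apply (8) with $N+1$ in place of $N$, and (10) with $y=\alpha(N+1)+1$:
$$
|R_{N+1}^\infty|\le T_{N+1}\left(1+\Big(\frac{2N+4}{x}\Big)^{\alpha}\right).
$$
Now $N(1-1/\alpha)\le N(1-k)<3$, and $N^3\le3^N$ for positive integers $N$. Consequently
$$
(2N+4)N^{-1/\alpha}\le2N^{3/N}+4\le10\le x .
$$
Thus $((2N+4)/x)^\alpha\le N$, and (9) follows. $\square$

The classical convergence properties, recorded in [8, Corollary 1], follow at once.

**Corollary 1.** *The series in Theorem 1 converges to $g(x,\alpha,\theta)$ if $\alpha<1$ and $x\ne0$, and also if $\alpha=1$, $|\theta|<1$ and $|x|>1$. For $1<\alpha\le2$ it is an asymptotic expansion as $x\to\pm\infty$.*

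**Proof.** Take $x>0$. By (10), $T_{n+1}/T_n\le(\alpha n+2)^\alpha x^{-\alpha}/(n+1)$. This bound tends to $0$ if $\alpha<1$, and to $1/x$ if $\alpha=1$. In the first two cases, therefore, $nT_n\to0$, and the right side of (8) tends to $0$ as $N\to\infty$. For fixed $N$ it is $O(x^{-\alpha N-1})$ as $x\to\infty$. $\square$

**Remark 1.** *Inequality (8) is false for $\alpha=1$, $|\theta|<1$ and $x=1$ whenever $4N+2<\cot\frac{\pi(1-\theta)}4$.*

**Proof.** Formula (12) of Appendix A gives $g(1,1,\theta)=\frac1{2\pi}\cot\frac{\pi(1-\theta)}4$, which exceeds $(2N+1)/\pi$ by assumption. Every $T_n$ equals $1/\pi$, so $|g_N^\infty|\le(N-1)/\pi$. Hence $R_N^\infty>(N+2)/\pi$, and $(N+2)/\pi$ is the right side of (8). $\square$

For example, at $\theta=0.9$ and $N=1$ the remainder is $2.02\ldots$, while the bound is $3/\pi<1$. For $\alpha=1$ and $x>0$ we have $N_0\sim3/(1-\theta)$ as $\theta\to1$. The remark shows that this order of growth cannot be improved.

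## 3. Computing the density at large $x$

For fixed $N\ge1$, the right side of (8) decreases from $\infty$ to $0$ as $|x|$ grows. Following [8], call the point $x_\varepsilon^N$ at which it equals a given $\varepsilon>0$ the threshold coordinate. By Theorem 1, the $N$-term sum has truncation error at most $\varepsilon$ in each of two situations:

- $N\ge N_0$ and $|x|\ge x_\varepsilon^N$;
- $N\ge1$ and $|x|\ge\max(10,x_\varepsilon^N)$.

The condition $N\ge N_0$ is mild unless $(\alpha,\theta^*)$ is close to $(1,1)$. If $\alpha(1+\theta^*)\le1$, then $N_0=1$. For symmetric laws, $N_0=\max(1,3\alpha-2)\le4$.

Integrating (8) over the tail gives, under the hypotheses of Theorem 1, the remainder estimate for the distribution function stated in [9, Theorem 2].

## 4. Discussion

The closest earlier argument is the classical one [3–6]. In our notation it has three steps. Cauchy's theorem and an estimate on a large arc move the ray to $\delta=\frac\pi2k$. Taylor's inequality for $e^{-w}$ is applied on that ray. A second rotation evaluates the resulting gamma integrals. The outcome is
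$$
|R_m^\infty|\le T_m\left(\cos\tfrac\pi2k\right)^{-\alpha m-1},\tag{11}
$$
which for $\theta=0$ is Wuttke's bound.

That argument is also short, and with $m=N+2$ it gives (8) for fixed $N$ and sufficiently large $x$. When $k>0$, however, the threshold obtained in this way grows exponentially with $N$, so it does not allow (8) to be used at a fixed $x$ with $N\to\infty$.

In Lemma 1, one differentiation replaces all three steps. There are no arcs to estimate, and only real gamma integrals occur. The exponential loss disappears because the ray turns while the exponential is being expanded: the factor $(\cos b)^{m-1}$ from the semicircle offsets the factor $(\cos kb)^{-\alpha m-1}$ from the rotation.

The separate ingredients are known. The two identities in (6) are the Cauchy–Riemann equation in polar form and the telescoping identity behind Taylor's formula. Circular arcs are used to optimize error bounds for asymptotic solutions of differential equations in Olver's book [10]. The form of (8) is due to Saenko. We have not found the coupling of the rotation with the semicircle, or the ranges in Theorem 1, in earlier work.

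The assertion of [7, Lemma 2] amounts to $|R_N^\infty|\le T_N$ for $\alpha\ne1$. It would imply (8) for those $\alpha$, but it does not hold in general. For $\alpha=2$, $N=1$ and $x=\sqrt6$,
$$
R_1^\infty=\frac{e^{-3/2}}{2\sqrt\pi}=0.0629\ldots,\qquad T_1=\frac{2}{\pi\,6^{3/2}}=0.0433\ldots
$$
By continuity it also fails for symmetric laws with $\alpha$ slightly below $2$.

## 5. Conclusion

For every non-degenerate law (1), the estimate (8) follows from one lemma and a short induction. It holds for all $N\ge1$ when $|x|\ge10$, and for all $x\ne0$ when $N\ge N_0$. Remark 1 shows that some restriction is necessary. We have not tried to optimize the constants.

## Appendix A. The integral representation of the density

Since $|\alpha\theta|<1$, the function $|\hat g(t)|=\exp\{-|t|^\alpha\cos\frac\pi2\alpha\theta\}$ is integrable. The Fourier inversion theorem and the relation $\hat g(-t)=\overline{\hat g(t)}$ give
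$$
g(x,\alpha,\theta)=\frac1{2\pi}\int_{-\infty}^\infty e^{-itx}\hat g(t)\,dt=\frac1\pi\Re\int_0^\infty e^{itx}\,\overline{\hat g(t)}\,dt,
$$
which is (3). Conjugating the integrand in (3) gives $g(-x,\alpha,\theta)=g(x,\alpha,-\theta)$. For $\alpha=1$ and $|\theta|<1$ the integral is elementary:
$$
g(x,1,\theta)=\frac1\pi\Re\frac1{e^{i\pi\theta/2}-ix}=\frac{\cos\frac{\pi\theta}2}{\pi\left(x^2-2x\sin\frac{\pi\theta}2+1\right)}.\tag{12}
$$
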